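\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\bmx}{\bm{x}}
\newcommand{\bmy}{\bm{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mystep}[2]{\par\medskip\noindent\textbf{Step #1:} #2\par\smallskip}

\title{Nested Network Approximation Up to\\ the Critical Sobolev Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

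\begin{document}
\maketitle

\begin{abstract}
This paper determines how much the height of a nested ReLU network (NestNet) is worth on Sobolev spaces. Shen, Yang, and Zhang obtained the error $\calO(n^{-(s+1)/d})$ for Lipschitz functions from $n$ parameters and height $s$, and left the Sobolev case open. We prove that, whenever $W^{k,q}$ embeds in $L^p$ on $[0,1]^d$ with $d\ge2$ and $q<\infty$, the optimal error on its unit ball has the exact order
\[
\big(n+\gamma\,n^{s+1}\big)^{-k/d},\qquad \gamma=\tfrac kd-\tfrac1q+\tfrac1p .
\]
There is no logarithmic gap, and for $kq<d$ the constants are uniform in $p$ up to and including the critical exponent, where $\gamma=0$. Thus every level of height improves the rate below the critical exponent, while no amount of height improves it at that exponent. The latter conclusion also holds for tanh and sigmoid NestNets, and a single target function exhibits it at all sizes and heights, up to a logarithm. The upper bound comes from running a word-parallel search among adaptively chosen cubes inside the univariate activation functions.
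\end{abstract}

\section{Introduction}

In this paper, we find the exact approximation order of nested networks (\textbf{NestNets}) on Sobolev balls, and we locate the point at which their height stops being useful. NestNets were introduced by Shen, Yang, and Zhang \cite{SYZ}. The activation functions of such a network are themselves networks, whose activation functions may again be networks. The number $s$ of levels is the height, and $s=1$ gives standard networks. The main theorem of \cite{SYZ} yields the error $\calO(n^{-(s+1)/d})$ for Lipschitz functions on $[0,1]^d$ with $\calO(n)$ parameters, so each level adds $1/d$ to the exponent. That paper closes by proposing extensions to Sobolev spaces and to the tanh and sigmoid activations.

One might expect height to keep paying off on any classical smoothness class on which networks converge at a polynomial rate. This is false. Take the unit ball of $H^1$ on $[0,1]^3$, which is bounded in $L^p$ for $p\le6$. For each fixed $p<6$, we show that the optimal $L^p$ error has order $n^{-(s+1)/3}$. For $p=6$ it has order $n^{-1/3}$, however large the height is. The two regimes are joined by the formula
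\[
\Big(n+\big(\tfrac1p-\tfrac16\big)\,n^{s+1}\Big)^{-1/3},
\]
which is correct up to constants independent of both $n$ and $p$. Table~\ref{tab} compares the general result with earlier ones.

\begin{table}[ht]
\centering
\caption{Errors in $L^p([0,1]^d)$ with $n$ parameters. Here $\gamma=k/d-1/q+1/p$.}
\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
network & target class & error & reference\\
\midrule
ReLU, height $1$ & $W^{k,q}$, fixed $\gamma>0$ & $\asymp n^{-2k/d}$ & \cite{Siegel}\\
ReLU, height $s$ & Lipschitz & $\calO(n^{-(s+1)/d})$ & \cite{SYZ}\\
\midrule
ReLU, height $s$ & $W^{k,q}$, $\gamma\ge0$ & $\asymp(n+\gamma n^{s+1})^{-k/d}$ & Theorem~\ref{thm:main}\\
ReLU, tanh, or sigmoid, any height & $W^{k,q}$, $\gamma=0$ & $\asymp n^{-k/d}$ & Corollary~\ref{cor}\\
\bottomrule
\end{tabular}
\end{table}

We make three contributions. First, we construct NestNets that attain the rate $n^{-(s+1)k/d}$ in the whole range $\gamma>0$. This includes $p>q$, where the fixed grid used in \cite{SYZ} has to be replaced by a partition adapted to the target. Second, we determine the dependence on $\gamma$ from both sides. To our knowledge this is new even for standard networks. Third, we show that at $\gamma=0$ no parameter-sharing scheme built from ReLU, tanh, or sigmoid units beats the classical rate $n^{-k/d}$.

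Section~\ref{sec:main} states the results, explains the ideas, and reviews earlier work. Section~\ref{sec:conclusion} lists what remains open. Complete proofs are given in the appendix.

\section{Main results and related work}
\label{sec:main}

We begin with the statements, then outline the proof of the main theorem, and finally compare with the literature.

\subsection{Main results}

We use the definition and the parameter count of \cite{SYZ}. The identity and the ReLU $\sigma(t)=\max\{0,t\}$ have height $0$ and no parameters. A NestNet of height $s\ge1$ is a map
\[
\phi=\calL_L\circ\vec g_L\circ\cdots\circ\calL_1\circ\vec g_1\circ\calL_0 .
\]
Here the $\calL_i$ are affine, and each $\vec g_i$ applies to every coordinate one of finitely many univariate NestNets $\varrho_1,\dots,\varrho_r$ of height at most $s-1$. The parameters of $\phi$ are all matrix and bias entries of the $\calL_i$, together with the parameters of the $\varrho_j$, each $\varrho_j$ being counted once. The set of such maps with at most $n$ parameters is $\NN_s\{n\}$. The weights are unrestricted, and the architecture may depend on the target.

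Throughout, $d\ge2$ and $k\ge1$ are integers and $1\le q<\infty$. Let $\calW$ be the unit ball of $W^{k,q}=W^{k,q}((0,1)^d)$ for the norm $(\sum_{|\alpha|\le k}\|\partial^\alpha f\|_q^q)^{1/q}$. Define
\[
\calE_s(n,p)=\sup_{f\in\calW}\ \inf_{\phi\in\NN_s\{n\}}\|f-\phi\|_{L^p([0,1]^d)}
\qquad\text{and}\qquad
\gamma=\frac kd-\frac1q+\frac1p .
\]

\begin{theorem}
\label{thm:main}
Suppose $W^{k,q}$ embeds continuously in $L^{\bar p}$, where $\bar p\in[1,\infty]$. For any $s\in\N^+$, $n\ge d+1$, and $p\in[1,\bar p]$,
\[
c\,\big(n+\gamma\,n^{s+1}\big)^{-k/d}\ \le\ \calE_s(n,p)\ \le\ C\,\big(n+\gamma\,n^{s+1}\big)^{-k/d}.
\]
Here $c>0$ depends only on $d,k,q$, and $C$ depends only on $s,d,k,q,\bar p$.
\end{theorem}

If $kq<d$, we can take $\bar p$ to be the critical exponent $p^*=dq/(d-kq)$, and then $\gamma=1/p-1/p^*$. Since the constants do not depend on $p$, we may let $p$ vary with $n$. For $\gamma=n^{-a}$ with $0<a\le s$, the error has order $n^{-(s-a+1)k/d}$. In this sense, coming within $n^{-a}$ of the critical exponent cancels exactly $a$ levels of height. The theorem also covers the uniform norm, including the critical embedding of $W^{d,1}$ in $C([0,1]^d)$.

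At $\gamma=0$ the lower bound needs very little from the architecture. We call a function \emph{definable} if it is definable in an o-minimal expansion of the real field. By Wilkie's theorem \cite{Wilkie}, this holds for every function given by finitely many arithmetic operations, comparisons, and exponentials.

\begin{theorem}
\label{thm:definable}
Suppose $\gamma=0$ and $n\in\N^+$. Let $\calA$ be a finite union of families $\{F(\bm a,\cdot):\bm a\in\R^n\}$, where each $F:\R^n\times[0,1]^d\to\R$ is definable. Then there exists $f\in\calW\cap C_c^\infty((0,1)^d)$ such that
\[
\inf_{\phi\in\calA}\|f-\phi\|_{L^p([0,1]^d)}\ge c\,n^{-k/d},
\]
where $c>0$ depends only on $d,k,q$.
\end{theorem}

\begin{corollary}
\label{cor}
Suppose $kq<d$. Let $\calA_n=\bigcup_{s\ge1}\NN_s\{n\}$, or the same class with ReLU replaced by tanh or by the logistic sigmoid. The following hold with constants depending only on $d,k,q$.
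\begin{enumerate}[(i)]
\item For $n\ge d+1$, we have $\sup_{f\in\calW}\inf_{\phi\in\calA_n}\|f-\phi\|_{p^*}\asymp n^{-k/d}$, and height one attains this order.
\item There is one $f\in\calW$ such that $\inf_{\phi\in\calA_n}\|f-\phi\|_{p^*}\ge c\,n^{-k/d}(\log n)^{-2}$ for every $n\ge d+1$.
\end{enumerate}
\end{corollary}

By Theorem~\ref{thm:main}, ReLU NestNets of height $s$ still approximate the function in (ii) at the rate $n^{-(s+1)k/d}$ in every $L^p$ with $p<p^*$.

\subsection{Sketch of proving Theorem~\ref{thm:main}}

A network in $\NN_s\{n\}$ evaluates fewer than $T=n^s$ ReLUs. Informally, each parameter can then serve either as one exact real number or as a string of $T$ bits. Consider a sum of $m$ bumps in $\calW$. If we shrink the volume of each bump by a factor $H$ and keep the Sobolev norm fixed, then the $L^p$ norm drops only by $H^{\gamma}$. We may therefore take $H=2^{1/\gamma}$, and the position of each bump carries $1/\gamma$ bits. One parameter can account for about $\max\{1,\gamma T\}$ bumps, which suggests the threshold $m\asymp n+\gamma nT$. A count of sign patterns turns this into the lower bound.

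The matching construction has three steps.
\begin{enumerate}[1.]
\item We partition the cube into $\calO(m)$ pieces, each a dyadic cube with at most one dyadic hole. On each piece, $f$ is a polynomial plus a small rescaled member of $\calW$. A piece and its polynomial take $\calO(\log m+1/\gamma)$ bits on average.
\item We find the piece that contains the input. Many pieces are packed into one parameter, and the input is compared with all of them by a single subtraction. The result is read off by a bounded number of univariate functions, each of which is cheap for a NestNet. Searching among $M$ records of $\ell$ bits then costs $\calO(\min\{M,(M\ell)^{1/(s+1)}\})$ parameters.
\item The first two steps lose a logarithm when $\gamma\log n$ is large. To recover it, we approximate the remainders on all pieces from one shared dictionary of about $\sqrt n$ functions. An index into the dictionary lengthens each record by only a constant factor, and it reduces the error by a factor of order $(1+\gamma\log n)^{k/d}$.
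\end{enumerate}

\subsection{Related work}

We review earlier rates for Sobolev spaces, then results on shared parameters, and then the origins of our tools.

\subsubsection*{Discussion from a Sobolev perspective}

That depth can double the classical exponent was found by Yarotsky \cite{Yar18}, using the bit extraction of \cite{BMM}, and extended to smooth functions in \cite{LSYZ,YZ}. Siegel \cite{Siegel} proved the sharp rate $n^{-2k/d}$ on Sobolev and Besov balls for each fixed $\gamma>0$, so that case of Theorem~\ref{thm:main} with $s=1$ is his. Refinements in terms of width and depth appear in \cite{Yang,Nagler}.

For $\gamma=0$, Ali and Nouy \cite{AN} obtained classical or nearly classical rates on Besov spaces. Siegel \cite{Siegel2} showed that bit extraction fails on exponentially close data points and deduced a lower bound for standard ReLU networks at the embedding endpoint. The underlying obstruction goes back to Sontag \cite{Sontag}. These two works are the closest predecessors of our lower bounds. Theorem~\ref{thm:main} adds arbitrary height, the transition between the strict and the endpoint regimes, and a construction that matches throughout.

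\subsubsection*{Discussion from a shared-parameter perspective}

Repeated composition of one fixed block is studied in \cite{RCNet,AllTime}. For $J$ blocks called $T$ times, the sharp order on H\"older classes of exponent $\alpha\le1$ is $(JT)^{-\alpha/d}$ \cite{Loops}; see \cite{Latent} for a related result on affinely tied weights. Our term $\gamma n^{s+1}$ is also a product of storage and computation, and the factor $\gamma$ shows when this product ceases to be the relevant budget. The looped models reuse vector-valued blocks. A NestNet can reuse only univariate functions, so it cannot directly loop over a list while carrying the input along.

\subsubsection*{Connection to coding and data structures}

Our stopping rule and entropy estimate follow Birman and Solomyak \cite{BS}. Dyadic cubes with holes were used at the critical exponent by Cohen, DeVore, Petrushev, and Xu \cite{CDPX} and by Brudnyi \cite{Brudnyi}. Entropy near that exponent is studied by Edmunds and Netrusov \cite{EN}. We prove the versions we need, since the dependence on $\gamma$ matters here.

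Parallel comparison by subtraction comes from the fusion trees of Fredman and Willard \cite{FW}, and the shared dictionary is an instance of the ``four Russians'' method \cite{ADKF}. Storing a group of irregularly placed points in one weight appears in \cite{VYS}. Lemma~\ref{lem:orbit} extends the nested bit extraction of \cite{SYZ} to a statement that also contains the squaring network of \cite{Yar17}.

\section{Conclusion}
\label{sec:conclusion}

On Sobolev balls, a ReLU NestNet with $n$ parameters and height $s$ is as accurate as an adaptive piecewise polynomial with $n+\gamma n^{s+1}$ pieces. The gain from height found in \cite{SYZ} thus extends to the whole subcritical range, fades linearly in $\gamma$, and disappears at the critical exponent.

As in \cite{SYZ}, the construction uses very large weights and exact arithmetic, and it says nothing about training. We have not optimized the dependence of $C$ on $s$. We also do not treat fractional smoothness, or the limit $p\to\infty$ when $kq=d$ and $q>1$. For tanh and sigmoid NestNets, we determine the rate only at $\gamma=0$.

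\appendix

\section{Proof of main results}

We derive the results of Section~\ref{sec:main} from an auxiliary theorem and three propositions, which are proved in Sections~\ref{sec:aux}--\ref{sec:lower}.

\subsection{Notations}

\begin{itemize}
\item Logarithms have base $2$, and $\|\cdot\|_p$ is the norm of $L^p([0,1]^d)$.
\item Unless stated otherwise, $C$ and the constants in $\calO(\cdot)$ depend only on $s,d,k,q,\bar p$, and $c>0$ depends only on $d,k,q$. We often use $0\le\gamma\le k/d+1$ and $\|u\|_p\le\|u\|_{\bar p}\le C$ for $u\in\calW$.
\item A \emph{dyadic cube} is a set $Q=2^{-j}(\bm\beta+[0,1)^d)\subseteq[0,1)^d$ with $\bm\beta\in\Z^d$. Its volume is $|Q|$, and $A_Q(\bmx)=2^j\bmx-\bm\beta$ maps it onto $[0,1)^d$. For any $v>0$, at most $2/v$ dyadic cubes have volume at least $v$.
\item As in \cite{SYZ}, the \emph{trifling region} $\Omega(K,\delta)$ consists of the points of the unit cube with a coordinate in $\bigcup_{i=1}^{K-1}(i/K-\delta,\,i/K)$.
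\item A map has \emph{cost} $\calO(N)$ if it is realized on its domain by a height-$s$ NestNet with $\calO(N)$ parameters whose outermost network has width $\calO(1)$. We say ``at height one'' if no nesting is used.
\item A map has a given cost \emph{off a trifling region} if there is a power of two $K$ such that, for every small $\delta>0$, its restriction to $\bmx\in[0,1)^d\setminus\Omega(K,\delta)$ has that cost. Finitely many such maps can share the largest of their values of $K$.
\end{itemize}

Identity neurons can carry $\calO(1)$ values through a network of bounded width for $\calO(1)$ extra parameters per layer. Hence costs add, up to one constant factor, when any number of maps are evaluated in succession and only $\calO(1)$ values are kept between them. For example, a continuous piecewise linear function on $\R$ with $N\ge1$ breakpoints is an affine function plus a combination of $N$ ReLUs, so it has cost $\calO(N)$ at height one.

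\subsection{Detailed proof of Theorem~\ref{thm:main}}

The auxiliary theorem turns a dictionary of coarse approximants into a fine approximant.

\begin{theorem}
\label{thm:aux}
Let $m\ge2$ and $J\le m$ be positive integers, and let $\varepsilon\ge m^{-k/d}$. Suppose $v_1,\dots,v_J$ have total cost $\calO(N)$ at height one and $\min_j\|u-v_j\|_p\le\varepsilon$ for all $u\in\calW$. Then every $f\in\calW$ is within $C\varepsilon m^{-k/d}$ in $L^p$ of
\begin{enumerate}[(i)]
\item a function of cost $\calO(N+m)$ at height one;
\item a function of cost $\calO\big(N+(m(\log m+1/\gamma))^{1/(s+1)}\big)$, provided $\gamma>0$.
\end{enumerate}
\end{theorem}

The dictionary comes from the following entropy estimate.

\begin{proposition}
\label{prop:net}
If $\gamma>0$ and $J\in\N^+$, then $\calW$ is covered by $J$ balls of $L^p$ with centers in $\calW$ and radius $C(1+\gamma\log J)^{-k/d}$.
\end{proposition}

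For the lower bound, let $\calA$ be a family of Borel functions on $[0,1]^d$. Let $\Pi_\calA(G)$ be the largest number of distinct sets $\{i:\phi(\bmx_i)>\tau\}$, $\phi\in\calA$, over all choices of $G$ points $\bmx_1,\dots,\bmx_G$ and one threshold $\tau$.

\begin{proposition}
\label{prop:packing}
Let $m$ and $H$ be $d$-th powers of positive integers. If $\Pi_\calA(mH)<\frac12(H/8)^{m/2}$, then some $f\in\calW\cap C_c^\infty((0,1)^d)$ satisfies $\inf_{\phi\in\calA}\|f-\phi\|_p\ge c\,m^{-k/d}H^{-\gamma}$.
\end{proposition}

\begin{proposition}
\label{prop:patterns}
There is an absolute constant $C_0$ such that $\calA=\NN_s\{n\}$ satisfies $\log\Pi_\calA(G)\le n(\log G+C_0n^s)$ for all $s,G\in\N^+$ and $n\ge d+1$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We start with the upper bound. Apply Theorem~\ref{thm:aux}(i) with $J=1$, $v_1=0$, and $\varepsilon$ a large constant. For every $m\ge2$, this gives
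\begin{equation}
\label{eq:classical}
\text{error $Cm^{-k/d}$ on $\calW$, with cost $\calO(m)$ at height one.}
\end{equation}

Now let $n\ge2$ satisfy $\gamma n^s\ge1$. Set
\[
\ell=\log n+1/\gamma\le2n^s,\qquad m=\lceil2n^{s+1}/\ell\rceil\ge n,\qquad J=\lceil\sqrt n\,\rceil\le m .
\]
Take the $J$ centers from Proposition~\ref{prop:net} and approximate each of them by \eqref{eq:classical}, with $J$ in place of $m$. The resulting functions $v_1,\dots,v_J$ have total cost $\calO(J^2)=\calO(n)$. Since $\gamma\ell=1+\gamma\log n\le2(1+\gamma\log J)=\calO(J)$, they satisfy the hypotheses of Theorem~\ref{thm:aux} with $\varepsilon=C(\gamma\ell)^{-k/d}$. Moreover, $m(\log m+1/\gamma)=\calO(m\ell)=\calO(n^{s+1})$. Part (ii) therefore gives cost $\calO(n)$ and error
\[
C(\gamma\ell m)^{-k/d}\le C(\gamma n^{s+1})^{-k/d}.
\]
If $\gamma n^s<1$, we use \eqref{eq:classical} with $m=n$ instead. In both cases, $\calO(n)$ parameters give the error $C(n+\gamma n^{s+1})^{-k/d}$. Dividing $n$ by a constant proves the upper bound for large $n$. For bounded $n$, the zero function suffices.

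We turn to the lower bound. Put
\[
T=n^s,\qquad \ell=\lceil\min\{T,1/\gamma\}\rceil,\qquad H=2^{3d\ell},
\]
where $\ell=T$ if $\gamma=0$. Then $\gamma\ell\le1+\gamma$, so $H^{-\gamma}\ge c$. Given $\Lambda\ge1$, choose a $d$-th power $m$ with $\Lambda nT/\ell\le m\le2^d\Lambda nT/\ell$. Since $n,\ell\le T$, Proposition~\ref{prop:patterns} gives
\[
\log\Pi_{\NN_s\{n\}}(mH)\le(C_d+\log\Lambda)\,nT,
\]
with $C_d$ depending only on $d$. On the other hand, $H\ge64$ implies $H/8\ge H^{1/2}$, and so
\[
\log\big(\tfrac12(H/8)^{m/2}\big)\ge\tfrac34d\ell m-1\ge\Lambda nT-1 .
\]
Thus Proposition~\ref{prop:packing} applies for some $\Lambda$ depending only on $d$. Finally, $T/\ell\le1+\gamma T$, so $m\le2^d\Lambda(n+\gamma n^{s+1})$. This proves the lower bound.
\end{proof}

\subsection{Detailed proofs of Theorem~\ref{thm:definable} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:definable}]
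Definable functions are Borel. We use the following fact \cite[Theorem~1.1]{ADHMS}: a family of sets that is definable in an o-minimal structure and indexed by $\R^r$ cuts out at most $C'G^r$ subsets of any $G$-point set, where $C'$ depends on the family. Treating the threshold as one more parameter, we get $\Pi_\calA(G)\le C_\calA G^{n+1}$. Choose a $d$-th power $m$ with $2n+3\le m\le2^d(2n+3)$. The hypothesis of Proposition~\ref{prop:packing} holds once $H$ is large enough. As $\gamma=0$, its conclusion does not depend on $H$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Every neuron and every nontrivial activation network uses a parameter. Hence only finitely many architectures occur in $\calA_n$, and Theorem~\ref{thm:definable} gives the lower bound in (i). The upper bound for ReLU is \eqref{eq:classical}. For tanh and sigmoid, first write each identity neuron as two ReLUs. Then apply the main theorem of \cite{ZLZ}: on a bounded set, a ReLU network of width $W$ and depth $L$ is a uniform limit of tanh (or sigmoid) networks of width $3W$ and depth $2L$.

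For (ii), let $f_j$ be the function that Theorem~\ref{thm:definable} provides for $\calA_{2^j}$, extended by zero, where $2^j\ge d+1$. Choose disjoint dyadic cubes $Q_j$ and set
\[
f=\sum_j j^{-2}\,|Q_j|^{-1/p^*}f_j\circ A_{Q_j}.
\]
The map $u\mapsto|Q|^{-1/p^*}u\circ A_Q$ preserves the $L^{p^*}$ norm. It multiplies the $L^q$ norm of a derivative of order $i\le k$ by $|Q|^{(k-i)/d}\le1$. Since all indices satisfy $j\ge2$, we have $f\in\calW$. The class $\calA_n$ is invariant under affine changes of the input and output. Restricting to $Q_j$ with $j=\lceil\log n\rceil$ therefore gives $\|f-\phi\|_{p^*}\ge c\,j^{-2}2^{-jk/d}$ for all $\phi\in\calA_n$.
\end{proof}

\section{Proof of auxiliary theorem}
\label{sec:aux}

\subsection{Key ideas of proving Theorem~\ref{thm:aux}}

Two propositions carry the proof. The first decomposes a member of $\calW$ into polynomials and small copies of members of $\calW$. For a finite family $\calF$ of dyadic cubes covering $[0,1)^d$, let $Q(\bmx)$ be its smallest member containing $\bmx$, and put $R_Q=\{\bmx:Q(\bmx)=Q\}$. These sets partition $[0,1)^d$. Let $w_Q=\lceil|Q|^{-1/p}\rceil$.

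\begin{proposition}
\label{prop:decomposition}
Given $f\in\calW$ and $m\in\N^+$, there is such a family $\calF$ with $\#\calF\le Cm$ and the following properties.
\begin{enumerate}[(i)]
\item For each $Q\in\calF$ there are $u_Q\in\calW$ and a polynomial $P_Q$ of degree less than $k$, with coefficients bounded by $C$, such that
\[
f=w_Q\,(P_Q+\kappa u_Q)\circ A_Q\quad\text{a.e. on $R_Q$},\qquad\text{where }\kappa=Cm^{-k/d-1/p}.
\]
\item If $\gamma>0$, then $\calF$ splits into classes $\calF_0,\calF_1,\dots$ such that
\[
\#\calF_t\le Cm2^{-t}\qquad\text{and}\qquad|Q|\ge m^{-1}2^{-(t+1)/\gamma}\quad\text{for }Q\in\calF_t .
\]
\end{enumerate}
\end{proposition}

Since $w_Q\le2|Q|^{-1/p}$, any functions $g_Q\in L^p([0,1]^d)$ satisfy
\begin{equation}
\label{eq:glue}
\Big\|\sum_{Q\in\calF}\one_{R_Q}\,w_Q\,g_Q\circ A_Q\Big\|_p\le Cm^{1/p}\max_Q\|g_Q\|_p .
\end{equation}

The second proposition retrieves data attached to arbitrarily placed cubes. It is the only place where height is used.

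\begin{proposition}
\label{prop:lookup}
Let $M,\ell\in\N^+$, let $Q_1,\dots,Q_M$ be distinct dyadic cubes of side at least $2^{-\ell}$, and let $a_i,b_i$ be integers of absolute value at most $2^\ell$. Off a trifling region, the map
\[
(\bmx,z)\mapsto\sum_{i=1}^M\one_{Q_i}(\bmx)\,(a_iz+b_i),\qquad z\in[-1,1],
\]
has cost $\calO(M)$ at height one and cost $\calO\big((M\ell)^{1/(s+1)}\big)$ at height $s$.
\end{proposition}

These propositions are proved in Sections~\ref{sec:decomposition} and \ref{sec:lookup}.

\subsection{Detailed proof of Theorem~\ref{thm:aux}}

Take $\calF$, $P_Q$, and $u_Q$ from Proposition~\ref{prop:decomposition}. In case (i), let $\Gamma=m$ and work at height one. In case (ii), let $\Gamma=(m(\log m+1/\gamma))^{1/(s+1)}$.

\mystep{1}{Retrieve the data of the piece containing $\bmx$.}

Let $a_Q,b_Q$ be integers of absolute value at most $(m/|Q|)^C$. We claim that, off a trifling region, the map
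\begin{equation}
\label{eq:lookup}
(\bmx,z)\mapsto a_{Q(\bmx)}z+b_{Q(\bmx)},\qquad z\in[-1,1],
\end{equation}
has cost $\calO(\Gamma)$. Let $\widehat Q$ be the smallest member of $\calF$ strictly containing $Q$, and put $a_{\widehat Q}=b_{\widehat Q}=0$ if there is none. By telescoping, \eqref{eq:lookup} equals
\[
\sum_{Q\in\calF}\one_Q(\bmx)\big((a_Q-a_{\widehat Q})z+b_Q-b_{\widehat Q}\big).
\]
In case (i), the claim now follows from Proposition~\ref{prop:lookup}. In case (ii), apply that proposition to each nonempty class $\calF_t$. Since $|\widehat Q|>|Q|$, we can take $\ell=\calO((t+1)(\log m+1/\gamma))$. The total cost is at most
\[
C\,\Gamma\sum_{t\ge0}\big((t+1)2^{-t}\big)^{1/(s+1)}=\calO(\Gamma).
\]

\mystep{2}{Define the approximant.}

Let $D=\lceil m^{2k/d+1}\rceil$, so that $1/D\le\varepsilon m^{-k/d-1/p}$. Round the coefficients of $P_Q$ to multiples of $1/D$, and call the resulting vector $\bm c_Q$. Two bounded reals can be multiplied to accuracy $1/D$ by a ReLU network of bounded width and depth $\calO(\log D)$ \cite{Yar17}. Hence there is a map $\Psi$ of cost $\calO(\log D)=\calO(\Gamma)$ at height one, independent of $Q$, such that
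\[
|\Psi(\bm c_Q,\bmy)-P_Q(\bmy)|\le C/D\qquad\text{for all }\bmy\in[0,1]^d,\ Q\in\calF .
\]
Choose $j_Q$ with $\|u_Q-v_{j_Q}\|_p\le\varepsilon$, and define
\[
\widetilde f=\sum_{Q\in\calF}\one_{R_Q}\,w_Q\,\big(\Psi(\bm c_Q,\cdot)+\kappa v_{j_Q}\big)\circ A_Q .
\]
This function is bounded. By \eqref{eq:glue},
\[
\|f-\widetilde f\|_p\le Cm^{1/p}(1/D+\kappa\varepsilon)\le C\varepsilon m^{-k/d}.
\]

\mystep{3}{Compute $\widetilde f$ off a trifling region.}

Write $Q=Q(\bmx)$. A bounded number of uses of \eqref{eq:lookup} give $\bmy=A_Q(\bmx)$, $D\bm c_Q$, and $j_Q$ exactly. If $Z\ge\max_j\|v_j\|_\infty$, then
\[
v_{j_Q}(\bmy)=\sum_{j=1}^J\Big(\sigma\big(v_j(\bmy)-Z|j_Q-j|\big)-\sigma\big(-v_j(\bmy)-Z|j_Q-j|\big)\Big),
\]
and this sum has cost $\calO(N)$. We then form $z=\Psi(\bm c_Q,\bmy)+\kappa v_{j_Q}(\bmy)$. Let $Z'>0$ bound $|z|$ for all $Q$ and $\bmy$. One more use of \eqref{eq:lookup}, applied to $z/Z'$ with $a_Q=w_Q$ and $b_Q=0$, gives $\widetilde f(\bmx)/Z'$. So for every small $\delta$ there is a network $\phi_\delta$ of cost $\calO(N+\Gamma)$ that equals $\widetilde f$ on $[0,1)^d\setminus\Omega(K,\delta)$. Neither $K$ nor $\widetilde f$ depends on $\delta$.

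\mystep{4}{Remove the trifling region.}

If $p<\infty$, clip $\phi_\delta$ to the interval $[-\sup|\widetilde f|,\,\sup|\widetilde f|]$. The clipped networks converge to $\widetilde f$ in $L^p$ as $\delta\to0$.

If $p=\infty$, then $f$ is continuous, because smooth functions are dense in $W^{k,q}$. By continuity, $|f-\phi_\delta|\le C\varepsilon m^{-k/d}$ everywhere on $[0,1]^d\setminus\Omega(K,\delta)$. We apply \cite[Lemma~3.4]{LSYZ}, restated as \cite[Theorem~A.2]{SYZ}. For $\delta\le1/(3K)$, it says the following. Replace a function by the median of its three translates by $-\delta,0,\delta$, once in each coordinate direction. Then an error bound outside $\Omega(K,\delta)$ becomes an error bound on the whole cube, increased by $d\,\omega_f(\delta)$, where $\omega_f$ is the modulus of continuity. This takes $3^d$ evaluations of $\phi_\delta$ and $\calO(1)$ further ReLUs. Choosing $\delta$ small completes the proof. \qed

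\section{Proofs of Propositions~\ref{prop:decomposition} and \ref{prop:net}}
\label{sec:decomposition}

\subsection{Detailed proof of Proposition~\ref{prop:decomposition}}

\mystep{1}{Select the cubes.}

Define
\[
\mu(E)=\sum_{|\alpha|=k}\int_E|\partial^\alpha f|^q\le1
\qquad\text{and}\qquad
\eta(Q)=m^{-1}(m|Q|)^{-\gamma q}.
\]
By absolute continuity, all sufficiently small dyadic cubes satisfy $\mu(Q)\le1/m\le\eta(Q)$. Visit the finitely many other cubes from small to large. Mark $Q$ if the part of $Q$ not covered by previously marked cubes has $\mu$-measure greater than $\eta(Q)$. These parts are disjoint, so the values $\eta(Q)$ of the marked cubes sum to at most $1$. For any $\lambda>0$, at most $m\lambda^{\gamma q}$ marked cubes therefore satisfy $m|Q|\le\lambda$.

The \emph{join} of two dyadic cubes is the smallest dyadic cube containing both. Let $\calS$ consist of $[0,1)^d$, the marked cubes, and their pairwise joins. In a rooted tree, adding the pairwise joins at most doubles a set of vertices and makes it closed under joins. Thus $\calS$ is closed under joins, and
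\begin{equation}
\label{eq:count}
\#\{S\in\calS:m|S|\le\lambda\}\le3m\lambda^{\gamma q}.
\end{equation}
Here the unit cube is counted only if $\lambda\ge m\ge1$. Taking $\lambda=1$ and adding all larger cubes gives $\#\calS\le5m$.

Let $\calF$ consist of the $2^d$ children of each member of $\calS$. If $\gamma>0$ and $t\ge1$, let $\calF_t$ contain those with $2^{-(t+1)/\gamma}<m|Q|\le2^{-t/\gamma}$, and let $\calF_0$ contain the rest. Then \eqref{eq:count} with $\lambda=2^{d-t/\gamma}$ proves (ii).

\mystep{2}{Describe the pieces.}

For $Q\in\calF$, the set $R_Q$ is $Q$ minus the union of the members of $\calS$ contained in $Q$. Because $\calS$ is closed under joins, this union is empty or is a single cube $Q'$. If $Q'=Q$, then $R_Q$ is empty and we take $P_Q=u_Q=0$. Otherwise $Q$ is unmarked and $R_Q$ avoids all its marked subcubes, so $\mu(R_Q)\le\eta(Q)$.

\mystep{3}{Fill the hole.}

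We claim that $f|_{R_Q}$ extends to a function $f_Q\in W^{k,q}(\operatorname{int}Q)$ with
\begin{equation}
\label{eq:extension}
\sum_{|\alpha|=k}\int_Q|\partial^\alpha f_Q|^q\le C\mu(R_Q).
\end{equation}
This is trivial if there is no hole. Otherwise let $3Q'$ be the concentric cube with three times the side of $Q'$, and put $V=\operatorname{int}(3Q'\cap Q)$ and $U=V\setminus\overline{Q'}$. The box $V$ has two or three cells of the size of $Q'$ along each axis, and $U$ omits one cell. Up to translation and dilation, $U$ is therefore one of finitely many Lipschitz domains, all connected since $d\ge2$.

On each of these model domains, the Poincar\'e inequality gives a polynomial of degree less than $k$ whose difference from $f$ has $W^{k,q}$ norm controlled by the $k$-th derivatives of $f$. Extend this difference by Stein's bounded extension operator for Lipschitz domains \cite[Chapter~VI]{Stein}, and add the polynomial back. The $k$-th derivatives of the result on $V$ are controlled by those of $f$ on $U$, and this bound is invariant under dilation. Gluing with $f$ on $\operatorname{int}Q\setminus\overline{Q'}$ proves \eqref{eq:extension}.

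\mystep{4}{Rescale.}

By \eqref{eq:extension} and the Poincar\'e inequality on the unit cube, $f_Q\circ A_Q^{-1}$ differs from a polynomial of degree less than $k$ by a function of $W^{k,q}$ norm at most
\[
C|Q|^{k/d-1/q}\,\eta(Q)^{1/q}=C|Q|^{-1/p}\,m^{-k/d-1/p}\le w_Q\kappa .
\]
This gives the representation in (i). The set $A_Q(R_Q)$ contains a dyadic cube of side $1/2$, and on that cube the $L^p$ norm of $P_Q$ is at most $\|f\|_p+\kappa\|u_Q\|_p\le C$. The same bound holds for its $L^1$ norm there. Hence the coefficients of $P_Q$ are bounded. \qed

\subsection{Detailed proof of Proposition~\ref{prop:net}}

We first count the families $\calF$ that satisfy Proposition~\ref{prop:decomposition}(ii). For any real $a>0$, a set of size at most $A$ has at most $(e+eA/a)^a$ subsets of size at most $a$. Apply this to $\calF_t$ with $a=Cm2^{-t}$ and $A=2m2^{(t+1)/\gamma}$. The logarithm of the number of families is at most
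\[
\sum_{t\ge0}Cm2^{-t}(t+1)/\gamma\le Cm/\gamma .
\]
Each family determines a linear space of dimension at most $Cm$, consisting of the functions that are polynomials of degree less than $k$ on every $R_Q$. By Proposition~\ref{prop:decomposition}(i) and \eqref{eq:glue}, every $f\in\calW$ is within $C_1m^{-k/d}$ of an element of one of these spaces. We take $C_1\ge\sup_{u\in\calW}\|u\|_p$.

Put $r_i=C_12^{-ik/d}$. We construct finite sets $\mathcal N_i$ such that every $f\in\calW$ is within $2r_i$ of $\mathcal N_i$, starting from $\mathcal N_0=\{0\}$. For $i\ge1$, consider each $v\in\mathcal N_{i-1}$ and each of the spaces for $m=2^i$. The elements of that space within $2r_{i-1}+r_i$ of $v$ form a set of diameter at most $Cr_i$. By comparison of volumes, this set is covered by $2^{C2^i}$ balls of radius $r_i$. Let $\mathcal N_i$ consist of all their centers. It has the required property, and
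\[
\log\#\mathcal N_i\le\log\#\mathcal N_{i-1}+C2^i/\gamma,\qquad\text{so}\qquad\log\#\mathcal N_i\le C_22^i/\gamma .
\]
Take the largest $i\ge0$ with $C_22^i\le\gamma\log J$, or $i=0$ if there is none. Then $\#\mathcal N_i\le J$ and $r_i\le C(1+\gamma\log J)^{-k/d}$. Moving the centers into $\calW$ at most doubles the radius. \qed

\section{Proof of Proposition~\ref{prop:lookup}}
\label{sec:lookup}

We first show that a NestNet can do arithmetic on $T$-bit numbers at cost $\calO(T^{1/s})$. We then use this arithmetic to search a sorted list.

\subsection{Lemmas for proving Proposition~\ref{prop:lookup}}

Call a real sequence $(\lambda_i)_{i\ge0}$ \emph{multiplicative} if $\lambda_0=1$ and $\lambda_{i+j}=\lambda_i\lambda_j$ whenever the binary expansions of $i$ and $j$ have no $1$ in a common position. Geometric sequences starting at $1$ are multiplicative. So are $\one_{\{i<r\}}$ and $\one_{\{r\mid i\}}$ when $r$ is a power of two, and so are termwise products of multiplicative sequences. We write $g^{\circ i}$ for the $i$-th iterate of $g$.

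\begin{lemma}
\label{lem:orbit}
Let $g,h:\R\to\R$ be continuous and piecewise linear with at most two breakpoints each. If $T$ is a power of two and $(\lambda_i)$ is multiplicative, then $\sum_{i<T}\lambda_i\,h\circ g^{\circ i}$ has cost $\calO(T^{1/s})$.
\end{lemma}

\begin{proof}
Let $n$ be the least power of two with $n^s\ge T$. After multiplying $\lambda_i$ by $\one_{\{i<T\}}$, we may sum over $i<n^s$. Put $G_r=g^{\circ n^r}$ and $H_r=\sum_{i<n^r}\lambda_i\,h\circ g^{\circ i}$. Multiplicativity gives
\[
G_r=G_{r-1}^{\circ n}\qquad\text{and}\qquad H_r=\sum_{a=0}^{n-1}\lambda_{an^{r-1}}\,H_{r-1}\circ G_{r-1}^{\circ a}.
\]
Both are computed by $\calO(n)$ layers of bounded width, which keep the current iterate and a running sum. For $r=1$, we write out $G_0=g$ and $H_0=h$ with ReLUs. For $r\ge2$, we use $G_{r-1}$ and $H_{r-1}$ as activation functions. By induction, $G_r$ and $H_r$ have height $r$, with $\calO(rn)$ and $\calO(r^2n)$ parameters respectively. Take $r=s$.
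\end{proof}

For $x\in[0,1)$, write $x=\sum_{i\ge0}\theta_i(x)2^{-i-1}$ with binary digits $\theta_i(x)$ that are not eventually $1$.

\begin{lemma}
\label{lem:arithmetic}
Let $T$ be a power of two. Each of the following maps has cost $\calO(T^{1/s})$:
\begin{enumerate}[(i)]
\item $x\mapsto\sum_{i<T}\lambda_i\theta_i(x)$ for multiplicative $(\lambda_i)$, off a trifling region, and hence on any given finite subset of $[0,1)$;
\item $x\mapsto\lfloor x\rfloor$ on any given finite subset of $[0,2^T)$;
\item $(a,z)\mapsto az$ for $a\in\Z$ and $z\in\R$ with $|a|+|z|\le2^T$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take
\[
h(x)=\big(\sigma(x-\tfrac12+\delta)-\sigma(x-\tfrac12)\big)/\delta\qquad\text{and}\qquad g(x)=2x-h(x).
\]
If $x\in[0,1)\setminus\Omega(2^T,\delta)$, then the fractional part of $2^ix$ avoids $(\frac12-\delta,\frac12)$ for all $i<T$. By induction it equals $g^{\circ i}(x)$, and $h(g^{\circ i}(x))=\theta_i(x)$. Now apply Lemma~\ref{lem:orbit}. A given finite set misses $\Omega(2^T,\delta)$ when $\delta$ is small.

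Part (ii) follows from $\lfloor x\rfloor=2^{T-1}\sum_{i<T}2^{-i}\theta_i(2^{-T}x)$.

For (iii), take $g(x)=2\min\{x,1-x\}$. By \cite{Yar17}, the function
\[
F(x)=x-\sum_{i<T}4^{-i-1}g^{\circ(i+1)}(x)
\]
is the piecewise linear interpolant of $x^2$ on $[0,1]$ at the multiples of $2^{-T}$. Lemma~\ref{lem:orbit} bounds its cost. Put $S(t)=4^TF(2^{-T}|t|)$. On $[-2^T,2^T]$, the difference $S(t)-t^2$ depends only on the fractional part of $t$. Since $a$ is an integer, $S(z+a)-S(z-a)=4az$ exactly.
\end{proof}

\begin{lemma}
\label{lem:search}
Let $M,\ell\in\N^+$, and let $\xi_i,e_i$ for $1\le i\le M$ be integers with $0\le\xi_i\le2^\ell$ and $\sum_i|e_i|\le2^\ell$. The step function
\[
X\mapsto\sum_{i=1}^Me_i\one_{\{X\ge\xi_i\}},\qquad X\in\{0,1,\dots,2^\ell\},
\]
has cost $\calO\big((M\ell)^{1/(s+1)}+\ell^{1/s}\big)$.
\end{lemma}

\begin{proof}
By treating positive and negative jumps separately, we may assume $e_i\ge0$. Put
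\[
n=\big\lceil(M\ell)^{1/(s+1)}+\ell^{1/s}\big\rceil\qquad\text{and}\qquad L=\lceil M/n\rceil,
\]
so that $L\ell\le2n^s$. Let $r$ be the least power of two with $r\ge\ell+2$, and let $B=2^r$. Let $T$ be the least power of two with $T\ge2rL$. Then $T=\calO(n^s)$, so each operation in Lemma~\ref{lem:arithmetic} has cost $\calO(n)$.

\mystep{1}{Select a group of jumps.}

Sort the jumps by position and append zero jumps at $2^\ell$ until there are $nL$ of them. Split them into $n$ consecutive groups $(\xi_{j,i},e_{j,i})_{0\le i<L}$. Let $j=j(X)$ be the last group with $\xi_{j,0}\le X$, or the first group if there is none. Then the value to be computed is
\[
E_j+\sum_{i<L}\chi_ie_{j,i},\qquad\text{where }\chi_i=\one_{\{X\ge\xi_{j,i}\}}
\]
and $E_j$ is the sum of the jumps in all earlier groups. The index $j(X)$ is monotone and takes at most $n$ values. Any function of it therefore agrees on the integers with a continuous piecewise linear function having at most $2n$ breakpoints. So at cost $\calO(n)$ we obtain $E_j$ and the two numbers
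\[
Y_j=\sum_{i<L}\big(\tfrac B2-\xi_{j,i}\big)B^{-i-1}\qquad\text{and}\qquad V_j=\sum_{i<L}e_{j,i}B^i .
\]

\mystep{2}{Make all $L$ comparisons at once.}

An affine map produces
\[
Y=Y_j+X\sum_{i<L}B^{-i-1}=\sum_{i<L}\big(\tfrac B2+X-\xi_{j,i}\big)B^{-i-1}.
\]
Since $|X-\xi_{j,i}|\le B/4$, the last expression is the base-$B$ expansion of $Y$. The leading bit of its $i$-th digit is $\theta_{ri}(Y)=\chi_i$. Only finitely many values of $Y$ occur. Hence Lemma~\ref{lem:arithmetic}(i) with $\lambda_i=2^{-i}\one_{\{r\mid i\}}$, followed by multiplication by the constant $B^{L-1}$, gives the integer
\[
U=\sum_{i<L}\chi_iB^{L-1-i}.
\]

\mystep{3}{Add the selected jumps.}

Compute $UV_j<B^{2L}\le2^T$ by Lemma~\ref{lem:arithmetic}(iii). When this product is expanded in powers of $B$, every coefficient is at most $\sum_ie_{j,i}<B$, so no carries occur. The coefficient of $B^{L-1}$ is
\[
\sum_{i<L}\chi_ie_{j,i}=\big\lfloor UV_j/B^{L-1}\big\rfloor-B\big\lfloor UV_j/B^{L}\big\rfloor ,
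\]
and Lemma~\ref{lem:arithmetic}(ii) computes it. Altogether we have used $\calO(1)$ operations of cost $\calO(n)$.
\end{proof}

\subsection{Detailed proof of Proposition~\ref{prop:lookup}}

We first give the construction of height one. The indicator of a dyadic interval in $[0,1)$ is a difference of two unit steps, the second of which we omit if the right endpoint is $1$. Replace each step by a ramp of length $\delta$ on its left. For $Q=I_1\times\cdots\times I_d$, we then obtain
\[
\chi=\one_Q(\bmx)=\sigma\Big(\sum_{\nu=1}^d\one_{I_\nu}(x_\nu)-d+1\Big)
\]
outside $\Omega(2^\ell,\delta)$ at cost $\calO(1)$. For $|z|\le1$ we have $\chi z=\sigma(z+\chi-1)-\sigma(-z+\chi-1)$. Summing over the cubes costs $\calO(M)$.

If $\ell>M^s$, then $M\le(M\ell)^{1/(s+1)}$, and the same network proves the second bound. So assume $\ell\le M^s$, which is equivalent to $\ell^{1/s}\le(M\ell)^{1/(s+1)}$. It suffices to reach cost $\calO((M\ell)^{1/(s+1)}+\ell^{1/s})$, and for this we may round $\ell$ up to a power of two.

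By Lemma~\ref{lem:arithmetic}(i) with $\lambda_i=2^{-di}$, the integer
\[
X(\bmx)=\sum_{\nu=1}^d\sum_{i<\ell}\theta_i(x_\nu)\,2^{d(\ell-1-i)+\nu-1}
\]
has cost $\calO(\ell^{1/s})$ off a trifling region. Its $d\ell$ bits interleave the first $\ell$ bits of the coordinates. Membership in a dyadic cube of side $2^{-j}$ prescribes the leading $dj$ bits of $X$. Therefore
\[
\one_{Q_i}(\bmx)=\one_{\{X\ge\xi_i\}}-\one_{\{X\ge\xi_i'\}}
\]
for some integers $0\le\xi_i<\xi_i'\le2^{d\ell}$.

It follows that $a(\bmx)=\sum_ia_i\one_{Q_i}(\bmx)$ and $b(\bmx)=\sum_ib_i\one_{Q_i}(\bmx)$ are step functions of $X$ with $2M$ jumps. As the cubes are distinct, $M\le2^{d\ell+1}$, so the jumps of each have total size at most $2^{(d+1)\ell+2}$. Lemma~\ref{lem:search}, with $(d+1)\ell+2$ in place of $\ell$, computes both functions within the stated cost. Finally, Lemma~\ref{lem:arithmetic}(iii) gives $a(\bmx)z+b(\bmx)$ at a further cost of $\calO(\ell^{1/s})$. \qed

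\section{Proofs of Propositions~\ref{prop:packing} and \ref{prop:patterns}}
\label{sec:lower}

\subsection{Detailed proof of Proposition~\ref{prop:packing}}

Fix $\psi\in C_c^\infty((0,1)^d)$ with $\psi=1$ on $[\frac14,\frac34]^d$. Cut the unit cube into $m$ congruent cubical blocks, and each block into $H$ congruent cubical cells. A cell $Q$ has side $h=(mH)^{-1/d}$ and lower corner $\bmx_Q$. A \emph{selection} $\omega$ is a set containing one cell from each block, so there are $H^m$ selections. Define
\[
f_\omega(\bmx)=2\tau\sum_{Q\in\omega}\psi\big((\bmx-\bmx_Q)/h\big),\qquad\text{where }2\tau=h^kH^{1/q}/\|\psi\|_{W^{k,q}} .
\]
The selected cells have total volume $1/H$, so $f_\omega\in\calW$. Moreover,
\[
\rho:=2^{-d-2}\tau H^{-1/p}=c\,m^{-k/d}H^{-\gamma}.
\]
Suppose that every $\omega$ admits $\phi_\omega\in\calA$ with $\|f_\omega-\phi_\omega\|_p\le\rho$. We derive a contradiction.

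For $\bmy\in[\frac14,\frac34]^d$, let $S_\omega(\bmy)=\{Q:\phi_\omega(\bmx_Q+h\bmy)>\tau\}$. At the point $\bmx_Q+h\bmy$, the function $f_\omega$ equals $2\tau$ if $Q\in\omega$ and $0$ otherwise. So the error there is at least $\tau$ whenever $Q$ lies in the symmetric difference $S_\omega(\bmy)\triangle\omega$. If $p<\infty$, the average of $\#(S_\omega(\bmy)\triangle\omega)$ over $\bmy$ is therefore at most
\[
2^dh^{-d}(\rho/\tau)^p=2^dm\,2^{-(d+2)p}\le m/4 .
\]
If $p=\infty$, the average is zero because $\rho<\tau$. Now average over $\omega$ as well and use Markov's inequality. We obtain one $\bmy$ such that $\#(S_\omega(\bmy)\triangle\omega)\le m/2$ for at least half of the selections.

For this $\bmy$, there are at most $\Pi_\calA(mH)$ distinct sets $S=S_\omega(\bmy)$. If $\#(S\triangle\omega)\le m/2$, then $\#S\le3m/2$. Also, $\omega$ is determined by $\omega\cap S$ and by its cells in the at most $m/2$ remaining blocks. Each $S$ thus serves at most $2^{3m/2}H^{m/2}$ selections. Consequently,
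\[
\tfrac12H^m\le\Pi_\calA(mH)\,(8H)^{m/2},
\]
which contradicts the hypothesis. \qed

\subsection{Detailed proof of Proposition~\ref{prop:patterns}}

We follow the method of Goldberg and Jerrum \cite{GJ}. All constants in this proof are absolute.

An architecture specifies the tree of activation networks, the layer widths of each, and the activation function of each neuron. Before the activation networks are expanded, there are at most $n$ neurons and $n$ affine maps in total. Hence an architecture is described by $\calO(n)$ integers of size $\calO(n)$, and there are $2^{\calO(n\log n)}$ architectures of all heights together.

Fix an architecture of height $s$ and put $T=n^s$. Evaluating it at one input involves at most $T-1$ neuron evaluations, counted over all levels. Indeed, the outermost network has at most $n-1$ neurons, and by induction each accounts for at most $n^{s-1}$ evaluations, including its own. Every application of an affine map either feeds a layer of these neurons or ends a call to a network. So at most $2T$ affine maps are applied.

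Fix an input $\bmx_i$ and regard the parameters as $n$ variables. Once the states of the earlier ReLUs are given, the argument of the next ReLU is a polynomial of degree at most $2T$ in these variables. The same is true of $\phi(\bmx_i)-\tau$ once all states are given. Thus whether $\phi(\bmx_i)>\tau$ is decided by a binary tree of sign tests of depth at most $T$, which involves at most $2^T$ polynomials.

We use Warren's bound in the form given in \cite{GJ}: any $P\ge n$ polynomials of degree at most $D$ in $n$ variables take at most $(8eDP/n)^n$ sign vectors in $\{-,0,+\}^P$. With $P=G2^T$ and $D=2T$, one architecture yields at most $(16eT\,G2^T)^n$ sets $\{i:\phi(\bmx_i)>\tau\}$. Multiplying by the number of architectures and using $n\le T$ gives $\log\Pi_\calA(G)\le n(\log G+C_0T)$. \qed

\end{document}
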